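# Virtual Adversarial Training Is 3/2-Laplacian Learning, and a Tempered Sign Finds the Minimum Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual adversarial training (*VAT*) is usually explained through its loss function. However, *VAT* freezes its own prediction at each step, so its update is not the gradient of that loss. We determine what the update learns in binary classification with small perturbations. Stochastic gradient descent on a wide two-layer network, started from any smooth classifier, approaches the extension of the labels that minimizes $\int\rho|\nabla p|^{3/2}$. Here $\rho$ is the density of the unlabeled data and $p$ is the predicted probability. The exponent depends on how the sign of the adversarial direction is chosen. If each sign is drawn with probability proportional to the $\beta$-th power of its KL divergence, with $0\le\beta<1/2$, the exponent becomes $3/2-\beta$ after a monotone change of the output. As $\beta$ increases to $1/2$, the learned decision boundary approaches a global minimum of the density-weighted area among all boundaries that separate the labeled data. The results hold in every dimension and for every smooth positive density.

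## 1 Introduction

Many semi-supervised methods rest on the principle that a decision boundary should avoid regions where data are dense. *VAT* (Miyato et al., 2019) is widely believed to implement this principle. It perturbs each unlabeled input in the most sensitive direction of the classifier, and trains the perturbed prediction to match the original one.

Kim, Choi and Kim (2019) examined this belief. Under a cluster assumption, they proved a guarantee for global minimizers of an ideal invariance measure, and they interpreted the *VAT* loss as a smooth substitute for that measure. They also noticed that the adversarial direction, being an eigenvector, is determined only up to sign. They proposed taking the sign with the larger KL divergence. A third-order expansion showed that, for logistic regression, this sign points toward the decision boundary.

Their work leaves two questions. Does training reach the ideal low-density boundary, or any other identifiable classifier? And does the sign affect the outcome? Studying the loss cannot answer either question, because the target is frozen during differentiation.

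In this study we answer both. First, we show that *VAT* with the usual random sign learns the weighted $3/2$-harmonic extension of the labels (Theorem 1). Its decision boundary can be far from that of the minimizer of the limiting *VAT* penalty.

Second, we introduce a tempered sign rule with a parameter $\beta$. The usual rule is $\beta=0$, and the rule of Kim et al. is $\beta=\infty$. For $\beta<1/2$, training reaches the weighted $(3/2-\beta)$-harmonic extension from every smooth initial classifier. As $\beta\uparrow1/2$ it finds the global minimum cut (Theorem 2), even when started at a boundary that is only locally minimal. For $\beta>1/2$ the limiting equation ceases to be parabolic, and at $\beta=\infty$ the leading term is a shock filter.

The training results are asymptotic, and we give no rates. They concern two classes, periodic inputs and a network in the lazy regime. They also use a safeguard, with an arbitrarily small threshold, that replaces the adversarial direction by a random one where the classifier is nearly flat.

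Section 2 reviews earlier work. Section 3 analyzes the update, Section 4 studies the choice of sign, and Section 5 concludes. The proofs are in the Appendix.

## 2 Related works

### 2.1 *VAT* approach

Let $u(x;\theta)$ be a logit and $p=(1+e^{-u})^{-1}$ the predicted probability of class 1. Write $D(a\|b)$ for the KL divergence between Bernoulli laws. The regularization term of *VAT* is
$$D\big(p(x;\hat\theta)\,\|\,p(x+r;\theta)\big),$$
where the current parameter $\hat\theta$ and the perturbation $r$ are treated as constants. Throughout we write
$$m=p(1-p),\qquad n=\nabla p/|\nabla p|,\qquad p_{nn}=n^\top(\nabla^2p)\,n .$$
The Hessian of the divergence at $r=0$ is $\nabla p\nabla p^\top/m$, with dominant eigenvectors $\pm n$. A step of power iteration from a symmetric random vector therefore gives $r=\pm\epsilon n$ with a fair random sign. Kim et al. (2019) instead select the larger of
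$$D_\pm=D\big(p(x)\,\|\,p(x\pm\epsilon n)\big).$$
They also add a loss on generated bad samples, which we do not study.

### 2.2 Theory of consistency regularization

Wei et al. (2021) bound the error of minimizers of consistency objectives under an expansion assumption. Oberman (2026) proves fast rates for regularization on an augmentation graph. Frei et al. (2022) analyze the dynamics of self-training for linear classifiers on mixture models.

The closest work is that of Ghosh and Thiery (2021). They describe a fluid limit of the $\Pi$-model, and they relate minimizers of its small-perturbation objective to harmonic functions. We compute the limit of the update itself, in which the frozen target contributes at leading order. That a frozen target can change the equilibria is familiar from reinforcement learning (Baird, 1995).

### 2.3 Laplacian and minimum cut approaches

Minimum cuts were proposed for semi-supervised learning by Blum and Chawla (2001). Continuum limits of graph $q$-Laplacian learning were studied by El Alaoui et al. (2016), Calder (2019), and Slepčev and Thorpe (2019). In those methods the user builds $q$ into the algorithm. The passage from $q$-harmonic functions to functions of least gradient as $q\downarrow1$ is classical (Juutinen, 2005).

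Bungert, Laux and Stinson (2024) show that an iterated form of adversarial training on sets converges to weighted mean curvature flow. That flow is a local descent of the weighted perimeter, while our result concerns its global minimum.

## 3 Investigation of the *VAT* update

### 3.1 Setting

**Data.** Inputs lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. An unlabeled input $X$ has a smooth density $\rho>0$.

The labeled inputs of the two classes occupy disjoint sets $S_0$ and $S_1$, each the closure of a nonempty open set with smooth boundary. A labeled input $X'$ has a smooth density $\nu$ that is positive exactly on the interior of $S=S_0\cup S_1$. For example, one may take finitely many labeled points and add smooth noise supported in a small ball.

We use label smoothing with a fixed $\kappa\in(0,1/2)$. The target $\eta$ equals $\kappa$ on $S_0$ and $1-\kappa$ on $S_1$. Put $y=-1$ on $S_0$, $y=1$ on $S_1$, and $\Omega=\mathbb T^d\setminus S$.

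**Perturbation.** For $\beta,\delta\ge0$, let
$$\chi=\frac{|\nabla p|^2}{|\nabla p|^2+\delta m},$$
with $\chi=0$ where $\nabla p=0$. With probability $\chi(X)$ we take $r=\sigma\epsilon n$, where
$$\Pr(\sigma=\pm1)=\frac{D_\pm^{\beta}}{D_+^{\beta}+D_-^{\beta}}. \tag{1}$$
The sign is fair if $\beta=0$ or $D_+=D_-=0$. With the remaining probability, $r$ is uniform on the sphere of radius $\epsilon\sqrt d$. This is the safeguard, and $\delta$ is its threshold. The case $\beta=\delta=0$ is ordinary *VAT*.

**Network.** Let $\iota(x)=(\cos x_i,\sin x_i)_{i\le d}$, and let $u_0$ be any smooth initial logit, for instance zero or a pretrained model. We train
$$u(x;\theta)=u_0(x)+\frac1{\sqrt M}\sum_{j=1}^M a_j\cos\big(w_j\cdot\iota(x)+b_j\big).$$
Initially $a_j=0$, while $w_j\sim N(0,h^{-2}I)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$ are independent. The covariance of one initial feature at $x$ and $x'$ is
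$$\tfrac12\exp\Big(-h^{-2}\sum_i\big(1-\cos(x_i-x_i')\big)\Big)=:c_hK_h(x-x'),$$
where $c_h$ is chosen so that $\int K_h=1$.

**Training.** Each step draws fresh $X'$, $X$ and $r$, and updates both layers:
$$\theta^{k+1}=\theta^k-\frac{\gamma}{c_h}\nabla_\theta\Big[\lambda D\big(\eta(X')\|p(X';\theta)\big)+\epsilon^{-2}D\big(p(X;\theta^k)\|p(X+r;\theta)\big)\Big]_{\theta=\theta^k}. \tag{2}$$

### 3.2 Theoretical analysis

Define
$$R_\epsilon(u;\varphi)=-\epsilon^{-2}\,\mathbb E\big[(p(X+r)-p(X))\,\varphi(X+r)\big].$$
For any architecture, the mean negative gradient of the second term of (2) is $R_\epsilon(u;\nabla_\theta u)$. To describe its limit, set
$$\psi(p)=-\frac{2(1-2p)}{3m},\qquad J=p_{nn}+\psi(p)|\nabla p|^2,$$
$$A_\delta[p]=\operatorname{div}(\rho\nabla p)-\rho\Big\{\chi\big(\tfrac12p_{nn}+\beta J\big)+\tfrac12(1-\chi)\Delta p\Big\}. \tag{3}$$
For $\beta\ne1/2$, also set
$$q=\frac32-\beta,\qquad Z(p)=c\int_{1/2}^p\big(t(1-t)\big)^{\frac{4\beta}{3(1-2\beta)}}\,dt,$$
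where $c>0$ makes $Z(1-\kappa)=1$. The map $Z$ is increasing, with $Z(\eta)=y$ and $Z(1/2)=0$. It is affine when $\beta=0$.

**Proposition 1.** *Let $\beta,\delta\ge0$, $0<\epsilon\le1$, $u\in C^3$ and $\varphi\in C^2$. Then*
$$\Big|R_\epsilon(u;\varphi)-\int A_\delta[p]\,\varphi\Big|\le C\|\varphi\|_{C^2}\Big(\epsilon+\mathbb E\big[\chi\min\{1,\epsilon/|\nabla p|\}\big]\Big),$$
*where $C$ depends only on $d$, $\beta$ and a bound for $\|u\|_{C^3}$. The right side tends to zero with $\epsilon$. For fixed $\delta>0$ it is $O(\epsilon)\|\varphi\|_{C^2}$, uniformly for $u$ in bounded subsets of $C^3$.*

*Moreover, if $\beta\neq1/2$ and $z=Z(p)$, then wherever $\nabla p\ne0$,*
$$Z'(p)A_0[p]=Lz:=|\nabla z|^{2-q}\operatorname{div}\big(\rho|\nabla z|^{q-2}\nabla z\big). \tag{4}$$

For $q>1$, let $z_q$ be the solution of the strictly convex problem
$$\min\Big\{\int\rho|\nabla z|^q:\ z\in W^{1,q}(\mathbb T^d),\ z=y\text{ on }S\Big\}. \tag{5}$$
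It is continuous, and $|z_q|\le1$ by truncation. Identity (4) suggests $Z^{-1}(z_q)$ as the equilibrium of training. Although (2) is not gradient descent on (5), our main theorem shows that this equilibrium is reached.

**Theorem 1.** *Fix $\beta\in[0,1/2)$, a smooth $u_0$ and $\tau>0$. There exist $\delta_0,\lambda_0,T_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\lambda\ge\lambda_0$ and $T>T_0$. Then for every sufficiently small $h$, and every $\epsilon$ that is sufficiently small given $h$,*
$$\Pr\Big(\max_{T_0\le k\gamma\le T}\big\|p(\cdot\,;\theta^k)-Z^{-1}(z_{3/2-\beta})\big\|_\infty>\tau\Big)\longrightarrow0$$
*as $M\to\infty$ and $\gamma\to0$.*

*In particular, for $\beta=0$ the limiting classifier is the unique minimizer of $\int\rho|\nabla p|^{3/2}$ subject to $p=\eta$ on $S$.*

### 3.3 Interpretation

The exponent can be read from (3). With $\beta=\delta=0$, the mean update is $\operatorname{div}(\rho\nabla p)-\frac12\rho\,p_{nn}$. The second term arises because the average prediction at $x\pm\epsilon n$ differs from the frozen target by about $\epsilon^2p_{nn}/2$. It removes half of the diffusion across the level sets of $p$, and none of the diffusion along them. This is exactly the anisotropy of the $3/2$-Laplacian. Purely random perturbations, which correspond to $\chi\equiv0$, give the linear operator $\operatorname{div}(\rho^2\nabla p)/(2\rho)$ instead.

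By contrast, the *VAT* penalty divided by $\epsilon^2$ tends to
$$\frac12\int\rho\,\frac{|\nabla p|^2}{p(1-p)}=2\int\rho\,\big|\nabla\arcsin\sqrt p\,\big|^2. \tag{6}$$
The two energies can give very different classifiers. Let $d=1$, and consider an interval of $\Omega$ whose endpoints have different labels. Since $\rho|z_q'|^{q-1}$ is constant there, *VAT* puts the boundary at the median of the measure $\rho^{-2}dx$. The minimizer of (6) with the same labels puts it at the median of $\rho^{-1}dx$.

Suppose now that $\rho$ is constant except in one valley, where it is of order $a$ over a width of order $a^{3/2}$. The two measures give the valley masses of order $a^{-1/2}$ and $a^{1/2}$. As $a\to0$, the boundary learned by *VAT* converges to the valley. The boundary of the minimizer of (6) converges to the midpoint of the interval, wherever the valley is.

Theorem 1 also yields a counterpart, for the trained network, of the cluster guarantee of Kim et al.

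**Proposition 2.** *Consider finitely many connected open sets with Lipschitz boundaries and disjoint closures, called clusters, each assigned to a class. Suppose that $S_i$ lies in the clusters of class $i$, that every cluster meets $S$, and that $\rho_0\le\rho\le\rho_1$ on the clusters. Extend $y$ to the clusters according to their classes, and let $\pi_0$ be the probability that $X$ lies in no cluster. Then*
$$\Pr\big(X\text{ lies in a cluster and }y(X)z_q(X)\le\tfrac12\big)\le C(\rho_1/\rho_0)\,\pi_0,$$
*where $C$ depends only on $q$, $S$ and the clusters.*

For small $\tau$, the network of Theorem 1 therefore mislabels a part of the clusters of probability $O(\pi_0)$. One noise-augmented labeled point per cluster suffices.

## 4 Improved choice of the adversarial direction

### 4.1 Motivation

Return to the one-dimensional example. By (4), a solution of $A_0[p]=0$ with nonvanishing derivative and the given labels has its decision boundary at the median of
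$$\rho^{-2/(1-2\beta)}\,dx. \tag{7}$$
As $\beta\uparrow1/2$, the normalized measure concentrates on the global minima of $\rho$ in the interval. Thus $1/2-\beta$ acts as a temperature. We propose to use (1) with $\beta$ slightly below $1/2$. This needs only the two divergences that Kim et al. already compute.

### 4.2 Convergence to the minimum cut

A *cut* is a set $E$ of finite perimeter with $S_1\subset E$ and $E\cap S_0=\emptyset$, up to null sets. Its weighted perimeter is
$$\operatorname{Per}(E)=\int\rho\,d|\nabla\mathbf 1_E|.$$
If $\partial E$ is smooth, the probability that a perturbation of size $\epsilon$ can move $X$ across it is $2\epsilon\operatorname{Per}(E)+o(\epsilon)$. Minimizing $\operatorname{Per}$ over cuts is thus a small-$\epsilon$ form of the ideal problem behind *VAT*.

Minimum cuts exist by compactness in $BV$. Let $E_-$ be their essential intersection and $E_+$ their essential union.

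**Theorem 2.** *For every $\tau'>0$ there is $\beta_0<1/2$ such that the following holds for each $\beta\in[\beta_0,1/2)$ and each smooth $u_0$. Train as in Theorem 1 with $\tau$ sufficiently small, and let $\hat E_k=\{x:p(x;\theta^k)>1/2\}$. With probability tending to one,*
$$\int_{E_-\setminus\hat E_k}\rho+\int_{\hat E_k\setminus E_+}\rho\le\tau'\qquad\text{whenever }T_0\le k\gamma\le T.$$
*In particular, if the minimum cut is unique, the trained classifier agrees with it outside a set of probability at most $\tau'$.*

No cluster assumption is needed, and $\beta_0$ does not depend on the initial classifier. The time $T_0$ depends on $\beta$, and we do not bound its growth as $\beta\uparrow1/2$.

### 4.3 Stronger preferences for the larger divergence

The diffusion coefficient of $A_0$ across level sets is $\rho(1/2-\beta)$. It is negative for $\beta>1/2$, so $[0,1/2)$ is exactly the range in which the limiting equation is uniformly parabolic. The stationary profiles also reverse: as $\beta\downarrow1/2$, the measure (7) concentrates on the *maxima* of $\rho$. The deterministic rule changes even the order of the mean update.

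**Proposition 3.** *Let $\delta=0$, and let $\sigma$ be the sign with the larger divergence. Suppose that $u\in C^3$, $\varphi\in C^2$ and $J\ne0$ almost everywhere on $\{\nabla p\ne0\}$. Then*
$$\lim_{\epsilon\to0}\epsilon R_\epsilon(u;\varphi)=-\int\rho\,\operatorname{sign}(J)\,|\nabla p|\,\varphi .$$

Put $w=W(p)$ with $W'=m^{-2/3}$, so that $w_{nn}=W'J$. The flow $\partial_tu=-\rho\operatorname{sign}(J)|\nabla p|$ then becomes
$$\partial_tw=-\rho m\operatorname{sign}(w_{nn})|\nabla w|.$$
Up to a positive speed, this is the shock filter that Osher and Rudin (1990) introduced to sharpen images.

**Remark 1.** In terms of the logit, $J=m\big(u_{nn}+\frac13(1-2p)|\nabla u|^2\big)$. When $u$ is locally affine, the selected sign points toward $p=1/2$, in agreement with Proposition 2 of Kim et al. We make no claim about the convergence of training for $\beta\ge1/2$.

## 5 Conclusion

In the regime studied here, *VAT* solves a convex problem that differs from the one expressed by its loss. It computes the density-weighted $3/2$-harmonic extension of the labels. The sign of the adversarial direction controls the exponent, and tempering the sign lets stochastic gradient descent reach the globally optimal low-density boundary. Rates of convergence, training without the safeguard, and the case of more than two classes remain open.

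## 6 Appendix

### 6.1 Proof of Proposition 1

[Step 1.] We compute the bias of the sign. Write $g=|\nabla p(x)|$. Since $p$ is bounded away from 0 and 1, Taylor's formula gives
$$D(p\|p+t)=\frac{t^2}{2m}\big(1+\psi(p)t+O(t^2)\big),$$
$$p(x\pm\epsilon n)-p(x)=\pm\epsilon g+\tfrac12\epsilon^2p_{nn}+O(\epsilon^3).$$
If $g\ge C_0\epsilon$ for a large constant $C_0$, it follows that
$$\log(D_+/D_-)=2\epsilon J/g+O(\epsilon^2/g^2). \tag{8}$$
Under (1), the mean of $\sigma$ is $\bar\sigma=\tanh\big(\frac\beta2\log(D_+/D_-)\big)$. Hence
$$g\bar\sigma/\epsilon=\beta J+O(\min\{1,\epsilon/g\}). \tag{9}$$
This also holds for $0<g<C_0\epsilon$, because $g\bar\sigma/\epsilon$ and $J$ are then bounded.

[Step 2.] For $r=\sigma\epsilon n$,
$$\epsilon^{-2}\big(p(x+r)-p(x)\big)\varphi(x+r)=\frac{\sigma g}{\epsilon}\varphi+\tfrac12p_{nn}\varphi+\nabla p\cdot\nabla\varphi+O(\epsilon\|\varphi\|_{C^2}). \tag{10}$$
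For the random direction we have $\mathbb Er=0$ and $\mathbb E\,rr^\top=\epsilon^2I$. The mean of the left side of (10) is then
$$\tfrac12\varphi\Delta p+\nabla p\cdot\nabla\varphi+O(\epsilon\|\varphi\|_{C^2}).$$
Combine the two cases with weights $\chi$ and $1-\chi$, apply (9), and integrate against $\rho$. Integrating $\rho\nabla p\cdot\nabla\varphi$ by parts gives the stated bound. It tends to zero by dominated convergence. For $\delta>0$ it is $O(\epsilon)$, since $\chi/g\le(4\delta m)^{-1/2}$.

[Step 3.] Expanding (3), we obtain
$$A_\delta[p]=\rho B:\nabla^2p+\nabla\rho\cdot\nabla p-\beta\rho\chi\psi g^2,\qquad B=\tfrac{1+\chi}2I-\big(\tfrac12+\beta\big)\chi\,nn^\top. \tag{11}$$
The eigenvalue of $B$ along $n$ is $\frac12-\beta\chi$, and the others equal $\frac{1+\chi}2$.

The definition of $Z$ gives $\beta\psi Z'=-(\frac12-\beta)Z''$. Also $Z'\nabla^2p=\nabla^2z-Z''\nabla p\nabla p^\top$. Therefore
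$$Z'(p)A_\delta[p]=\rho B:\nabla^2z+\nabla\rho\cdot\nabla z-\tfrac12\rho Z''(p)(1-\chi)g^2. \tag{12}$$
When $\chi=1$, the right side is $\rho(\Delta z+(q-2)z_{nn})+\nabla\rho\cdot\nabla z=Lz$. ∎

### 6.2 Proof of Theorem 1

Fix $\beta<1/2$. For $\delta>0$, put
$$F(u)=A_\delta[p]+\lambda\nu(\eta-p).$$
We compare training with two evolutions, both started at $u_0$:
$$\partial_tu=F(u), \tag{13}$$
$$\partial_tu_h=K_hF(u_h). \tag{14}$$
Here $K_h$ also denotes convolution with $K_h$. Lemmas 1 and 2 describe (13). Lemma 3 compares (14) with (13), and Lemma 4 compares training with (14).

**Lemma 1.** *Equation (13) has a smooth solution for all $t\ge0$. The corresponding $p$ takes values in a compact interval $\mathcal I\subset(0,1)$ that does not depend on $\delta$ or $\lambda$.*

*Proof.* We use the classical existence theorem under natural structure conditions (Ladyzhenskaya and Ural'tseva, 1986; Lieberman, 1996, Chapters XI–XII). Consider
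$$\partial_tp=a(x,p,\nabla p):\nabla^2p+b(x,p,\nabla p)$$
on $\mathbb T^d$, with smooth initial data and with coefficients smooth on $\mathbb T^d\times(0,1)\times\mathbb R^d$. Suppose that, for $p$ in each compact interval and all $x,\zeta$,
$$cI\le a\le CI,\qquad |a_x|+|a_p|+(1+|\zeta|)|a_\zeta|\le C,$$
$$|b|+|b_x|+|b_p|+(1+|\zeta|)|b_\zeta|\le C(1+|\zeta|^2).$$
Then a smooth solution exists, and it can be continued as long as its values stay in a compact subinterval of $(0,1)$.

Equation (13) reads $\partial_tp=mF$. By (11) it has the above form, with $a=m\rho B$ and $(\frac12-\beta)I\le B\le I$. The remaining conditions follow from the formulas
$$\chi=\frac{|\zeta|^2}{|\zeta|^2+\delta m},\qquad \chi nn^\top=\frac{\zeta\zeta^\top}{|\zeta|^2+\delta m}.$$

Let $\mathcal I$ contain $\kappa$, $1-\kappa$ and the initial values of $p$. At a spatial maximum with value above $\mathcal I$, we have $\nabla p=0$, $\nabla^2p\le0$ and $\nu(\eta-p)\le0$, so $\partial_tp\le0$. The symmetric statement holds at minima. By the maximum principle, $p$ stays in $\mathcal I$. ∎

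**Lemma 2.** *Let $z^{\delta,\lambda}=Z(p)$, where $p$ is given by Lemma 1. Then $z^{\delta,\lambda}(t,\cdot)\to z_q$ uniformly as $(\delta,\lambda,t)\to(0,\infty,\infty)$ jointly.*

*Proof.* We use the half-relaxed limits of Barles and Perthame (1987), and adapt the comparison argument of Juutinen, Lindqvist and Manfredi (2001). Define the bounded upper semicontinuous function
$$\bar z(x)=\limsup_{(\delta,\lambda,t,x')\to(0,\infty,\infty,x)}z^{\delta,\lambda}(t,x').$$
It suffices to prove $\bar z\le z_q$. The symmetry $(p,\eta)\mapsto(1-p,1-\eta)$ then gives the opposite inequality for the lower limit. Uniform convergence follows from compactness of $\mathbb T^d$ and continuity of $z_q$.

Since $(1-\chi)|\nabla p|^2\le\delta$, identity (12) gives
$$m^{-1}\partial_tz=\rho B:\nabla^2z+\nabla\rho\cdot\nabla z+\lambda\nu Z'(p)(\eta-p)+O(\delta), \tag{15}$$
uniformly in $t$, $x$ and $\lambda$.

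[Step 1.] Suppose that $\phi\in C^2$ and that $\bar z-\phi$ has a local maximum at $x_0$. We prove two statements.

(i) If $x_0\in\operatorname{int}S$, then $\bar z(x_0)\le y(x_0)$.

(ii) Suppose $\nabla\phi(x_0)\ne0$. If $x_0\in\Omega$, or if $x_0\in S$ and $\bar z(x_0)>y(x_0)$, then $L\phi(x_0)\ge0$.

By adding $|x-x_0|^4$ to $\phi$, we may assume that the maximum is strict on a small closed ball $V$. Choose $(\delta_j,\lambda_j,t_j,x_j')$ realizing $\bar z(x_0)$, and write $z^j=z^{\delta_j,\lambda_j}$. Let $(s_j,x_j)$ maximize
$$z^j(t,x)-\phi(x)-(t-t_j)^2/t_j\quad\text{on }[t_j/2,2t_j]\times V.$$
Boundedness gives $|s_j-t_j|=O(\sqrt{t_j})$. Comparison with $(t_j,x_j')$, together with strictness, gives $x_j\to x_0$ and $z^j(s_j,x_j)\to\bar z(x_0)$.

The maximizer is therefore interior for large $j$. At that point $\partial_tz^j=O(t_j^{-1/2})$, $\nabla z^j=\nabla\phi$ and $\nabla^2z^j\le\nabla^2\phi$. By (15),
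$$o(1)\le\rho B:\nabla^2\phi+\nabla\rho\cdot\nabla\phi+\lambda_j\nu Z'(p)(\eta-p)\quad\text{at }(s_j,x_j).$$
If (i) failed, the last term would tend to $-\infty$ while the others stayed bounded. In the situation of (ii), the last term is eventually nonpositive, and $\chi\to1$ because $\nabla\phi(x_0)\neq0$. Passing to the limit proves (ii).

[Step 2.] We show that $\bar z\le y$ on $S$. For $x_0\in\operatorname{int}S$, apply (i) at a maximizer of $\bar z(x)-j|x-x_0|^2$ with $j$ large. That point is close to $x_0$, and the value of $\bar z$ there is at least $\bar z(x_0)$. Hence $\bar z(x_0)\le y(x_0)$.

Now let $x_0\in\partial S_i$. Choose a ball in $S_i$ with center $x_*$ and radius $2\ell$ whose boundary contains $x_0$. Take $\ell$ so small that the concentric closed ball of radius $4\ell$ is Euclidean and misses $S_{1-i}$. For $\ell'\in(\ell,2\ell)$, put
$$\phi(x)=y(x_0)+C\big(e^{-\alpha\ell'^2}-e^{-\alpha|x-x_*|^2}\big),\qquad \ell'\le|x-x_*|\le4\ell .$$
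With $R=|x-x_*|$, direct differentiation gives
$$L\phi\le2C\alpha\rho\, e^{-\alpha R^2}\big[(q-1)(1-2\alpha R^2)+d-1+R\|\nabla\log\rho\|_\infty\big].$$
Choose $\alpha$ so large that this is negative. Then choose $C$ so large that $\phi\ge\sup\bar z$ on the outer sphere. Both choices can be made independently of $\ell'$.

The inner sphere lies in $\operatorname{int}S_i$, so $\bar z\le\phi$ there too. A positive maximum of $\bar z-\phi$ inside the annulus would contradict (ii). Thus $\bar z(x_0)\le\phi(x_0)$. Letting $\ell'\uparrow2\ell$ gives $\bar z(x_0)\le y(x_0)$.

[Step 3.] We construct strict supersolutions. For $\omega\in(0,1]$, let $w=w_\omega$ minimize $\int(\rho|\nabla w|^q/q-\omega w)$ subject to $w=y$ on $S$. Then
$$\operatorname{div}(\rho|\nabla w|^{q-2}\nabla w)=-\omega\quad\text{weakly in }\Omega.$$
Minimizers of such functionals on a smooth domain with smooth boundary data are Hölder continuous up to the boundary, with bounds uniform in $\omega\in[0,1]$ (Giusti, 2003, Chapter 7). By lower semicontinuity, every limit point as $\omega\to0$ solves (5). Hence $w_\omega\to z_q$ uniformly.

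Suppose that $\phi\in C^2$ touches $w$ strictly from below at $x'\in\Omega$, and that $G=|\nabla\phi|^{q-2}\nabla\phi$ is $C^1$ near $x'$. We claim that
$$\operatorname{div}(\rho G)(x')\le-\omega. \tag{16}$$
Otherwise $\operatorname{div}(\rho G)>-\omega$ on a small ball about $x'$. For small $c>0$, the function $v=(\phi+c-w)_+$ on that ball is nonzero and compactly supported. Then
$$\int\rho\,\big(G-|\nabla w|^{q-2}\nabla w\big)\cdot\nabla v=-\int\big(\operatorname{div}(\rho G)+\omega\big)v<0 .$$
This contradicts the monotonicity of $\zeta\mapsto|\zeta|^{q-2}\zeta$, and (16) follows.

In particular, if $\phi$ touches $w$ from below with nonzero gradient, then $L\phi\le-\omega|\nabla\phi|^{2-q}$ at the contact point. Strictness is arranged by subtracting $|x-x'|^4$.

[Step 4.] We show that $\bar z\le w$. Suppose that $\max(\bar z-w)>0$. Put $l=1+q/(q-1)$, and let $(x_j,x_j')$ maximize
$$\bar z(x)-w(x')-\frac jl|x-x'|^l .$$
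By Proposition 3.7 of Crandall, Ishii and Lions (1992), $j|x_j-x_j'|^l\to0$, and along a subsequence both points converge to a maximizer of $\bar z-w$. By Step 2, this maximizer lies in $\Omega$.

If $x_j=x_j'$, then a constant minus $(j/l+1)|x-x_j'|^l$ touches $w$ strictly from below at $x_j'$. Its field $G$ is a multiple of $|x-x_j'|^{q-1}(x-x_j')$, which is $C^1$ and vanishes at $x_j'$ together with its derivative. This contradicts (16). Hence, for large $j$,
$$\zeta=j|x_j-x_j'|^{l-2}(x_j-x_j')\ne0 .$$

The theorem on sums (ibid., Theorem 3.2) provides symmetric matrices $Y\le Y'$ such that $(\zeta,Y)$ is a limit of second-order superjets of $\bar z$ at points tending to $x_j$, and $(\zeta,Y')$ is a limit of subjets of $w$ at points tending to $x_j'$. Put $Q=I+(q-2)\zeta\zeta^\top/|\zeta|^2\ge0$. Statement (ii) and Step 3 give
$$Q:Y+\nabla\log\rho(x_j)\cdot\zeta\ge0,\qquad Q:Y'+\nabla\log\rho(x_j')\cdot\zeta\le-\frac{\omega|\zeta|^{2-q}}{\rho(x_j')}.$$
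Subtracting, and using that $\nabla\log\rho$ is Lipschitz, we get
$$\omega\le C|x_j-x_j'|\,|\zeta|^{q-1}=C\big(j|x_j-x_j'|^l\big)^{q-1}|x_j-x_j'|^{2-q}\longrightarrow0 .$$
This is a contradiction. Thus $\bar z\le w_\omega$, and letting $\omega\to0$ finishes the proof. ∎

From now on $\delta$, $\lambda$ and $T$ are fixed. Fix also an integer $s>d/2+3$, so that $H^s\subset C^3$. We use the inner product
$$\langle v,w\rangle_s=\sum_{|\alpha|\le s-1}\int\big(\partial^\alpha v\,\partial^\alpha w+\nabla\partial^\alpha v\cdot\nabla\partial^\alpha w\big).$$

**Lemma 3.** *For small $h$, equation (14) has a solution on $[0,T]$, and $\sup_{t\le T}\|u_h-u\|_s\to0$ as $h\to0$.*

*Proof.* The Fourier multipliers of $K_h$ are positive, as one sees by expanding $\exp(h^{-2}\cos x_i)$ in a power series. They are at most 1, and each tends to 1 as $h\to0$, because $K_h$ is an approximate identity.

Since $K_h$ is smooth, the map $K_hF$ is Lipschitz on bounded subsets of $H^s$. So $u_h$ exists, and is smooth in $x$, as long as it remains bounded in $H^s$.

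[Step 1.] Let $U$ and $e$ be smooth, with $\|U\|_{s+2}\le C_1$ and $\|e\|_s\le1$. We claim that
$$\langle e,F(U+e)-F(U)\rangle_s\le C\|e\|_s^2, \tag{17}$$
where $C$ depends on $U$ only through $C_1$.

Write $F(u)=a(x,u,\nabla u):\nabla^2u+b(x,u,\nabla u)$, where $a=m\rho B$ and $b$ are smooth. Let $\tilde a$ be $a$ evaluated at $U+e$. Then $\tilde a\ge cI$, and $\tilde a$ is bounded in $H^{s-1}\subset C^1$. Since $H^{s-1}$ is an algebra on which smooth compositions are Lipschitz on bounded sets,
$$\|F(U+e)-F(U)-\tilde a:\nabla^2e\|_{s-1}\le C\|e\|_s .$$
Let $|\alpha|\le s-1$ and $v=\partial^\alpha e$. Moser's commutator inequality gives
$$\|\partial^\alpha(\tilde a:\nabla^2e)-\tilde a:\nabla^2v\|_{L^2}\le C\big(\|\nabla\tilde a\|_\infty\|e\|_s+\|\tilde a\|_{s-1}\|\nabla^2e\|_\infty\big)\le C\|e\|_s .$$
Two integrations by parts give
$$\int\Delta v\;\tilde a:\nabla^2v\ge c\|\nabla^2v\|_{L^2}^2-C\|\nabla v\|_{L^2}\|\nabla^2v\|_{L^2}.$$
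Consequently
$$\int(v-\Delta v)\,\partial^\alpha\big(F(U+e)-F(U)\big)\le-c\|\nabla^2v\|_{L^2}^2+C\|e\|_s\big(\|\nabla^2v\|_{L^2}+\|e\|_s\big)\le C\|e\|_s^2 .$$
Summing over $\alpha$ proves (17).

[Step 2.] Let $\Pi_N$ be the projection on frequencies of size at most $N$, and put $U=u_0+\Pi_N(u-u_0)$. Then $U$ is bounded in $H^{s+2}$ on $[0,T]$, uniformly in $N$. Define
$$\mathcal R=F(U)-K_h^{-1}\partial_tU=\big(F(U)-F(u)\big)+(I-\Pi_N)\partial_tu+(I-K_h^{-1})\Pi_N\partial_tu .$$
Given $\omega>0$, we can take $N$ large and then $h$ small so that $\|\mathcal R\|_s+\|U-u\|_s\le\omega$ on $[0,T]$.

The error $e=u_h-U$ equals $K_hf$, where
$$f(t)=\int_0^t\big(F(u_h)-K_h^{-1}\partial_tU\big)\,dt' .$$
Put $\mathcal E=\langle K_hf,f\rangle_s$. Then $\mathcal E(0)=0$, and $\mathcal E\ge\|e\|_s^2$ because the multipliers lie in $(0,1]$. While $\|e\|_s\le1$, inequality (17) gives
$$\mathcal E'=2\langle e,F(U+e)-F(U)+\mathcal R\rangle_s\le C\mathcal E+\omega^2,$$
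with $C$ independent of $N$ and $h$. Gronwall's inequality yields $\|e\|_s\le C\omega$. For small $\omega$ this is below 1, so the solution and the estimate extend to $[0,T]$. ∎

**Lemma 4.** *Fix $h$ as in Lemma 3, and write $u^k=u(\cdot\,;\theta^k)$. There is a constant $C$, independent of $\epsilon$, such that for each sufficiently small $\epsilon$,*
$$\max_{k\gamma\le T}\|u^k-u_h(k\gamma)\|_{C^3}\le C\epsilon+o_P(1)\qquad\text{as }M\to\infty,\ \gamma\to0 .$$

*Proof.* This is a lazy training argument (Chizat et al., 2019). Stop the process at the first $k$ for which the norm in the statement exceeds 1. Before that time $u^k$ is bounded in $C^3$. The update (2) is
$$\theta^{k+1}=\theta^k+\frac\gamma{c_h}\int\nabla_\theta u(x;\theta^k)\,d\mu_k(x).$$
Here the signed measure $\mu_k$ has mass $\lambda(\eta-p)(X')$ at $X'$ and mass $-\epsilon^{-2}(p(X+r)-p(X))$ at $X+r$. Its total variation is at most $C/\epsilon$.

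Let $C_\epsilon$ denote constants that may depend on $\epsilon$. Each step changes $a_j$ by at most $C_\epsilon\gamma/\sqrt M$, so $|a_j|\le C_\epsilon/\sqrt M$. Each step therefore changes $(w_j,b_j)$ by at most $C_\epsilon\gamma/M$. The features $f_j^k=\cos(w_j^k\cdot\iota+b_j^k)$ thus satisfy
$$\|f_j^{k+1}-f_j^k\|_{C^3}\le C_\epsilon(1+|w_j^0|)^3\,\gamma/M .$$
Also $M^{-1}\sum_j(1+|w_j^0|)^3=O_P(1)$. Now
$$u^{k+1}-u^k=\frac{\gamma}{c_hM}\sum_jf_j^k\int f_j^k\,d\mu_k+\frac1{\sqrt M}\sum_ja_j^{k+1}\big(f_j^{k+1}-f_j^k\big).$$
The second term is $O_P(\gamma/M)$ in $C^3$. Replacing $f_j^k$ by $f_j^0$ in the first term causes an error of the same order.

By the law of large numbers in the separable Banach space $C^3(\mathbb T^d\times\mathbb T^d)$,
$$\frac1{c_hM}\sum_jf_j^0(x)f_j^0(x')\longrightarrow K_h(x-x').$$
Hence $u^{k+1}-u^k=\gamma K_h\mu_k+\gamma\,o_P(1)$ in $C^3$, uniformly in $k$ before stopping.

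Apply Proposition 1 to the test functions $\partial^\alpha K_h(x-\cdot)$ with $|\alpha|\le3$. It gives
$$K_h\mu_k=K_hF(u^k)+\xi_k+O(\epsilon)\quad\text{in }C^3,$$
where $\xi_k$ is a martingale difference with $\|\xi_k\|_s\le C/\epsilon$. By Doob's inequality in $H^s$, the stopped partial sums of $\gamma\xi_k$ are uniformly $O_P(\sqrt\gamma/\epsilon)$.

Finally, $K_hF$ is Lipschitz on bounded subsets of $C^3$, with constants independent of $\epsilon$. The discrete Gronwall inequality therefore gives the bound $C(\epsilon+\gamma)+o_P(1)$, up to and including the stopping index. If $C\epsilon<1/2$, stopping occurs with probability tending to zero. ∎

We can now prove the theorem. Lemma 2 provides $\delta_0,\lambda_0,T_0$ such that the solution of (13) satisfies
$$\|p(t)-Z^{-1}(z_q)\|_\infty\le\tau/3$$
whenever $\delta\le\delta_0$, $\lambda\ge\lambda_0$ and $t\ge T_0$. For small $h$, Lemma 3 gives $\|u_h-u\|_\infty\le\tau/3$ on $[0,T]$. For small $\epsilon$, Lemma 4 gives $\max_{k\gamma\le T}\|u^k-u_h(k\gamma)\|_\infty\le\tau/3$ with probability tending to one. The theorem follows because the logistic function is 1-Lipschitz. ∎

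### 6.3 Proof of Proposition 2

Choose a Lipschitz function equal to $y$ on the clusters. It is admissible in (5), and its gradient vanishes on the clusters. Hence $\int\rho|\nabla z_q|^q\le C\pi_0$.

On each cluster $V$, the function $z_q-y$ vanishes on the nonempty open set $V\cap\operatorname{int}S$. Poincaré's inequality gives
$$\int_V\rho|z_q-y|^q\le C\frac{\rho_1}{\rho_0}\int_V\rho|\nabla z_q|^q .$$
Summing over the clusters and applying Markov's inequality proves the claim. ∎

### 6.4 Proof of Theorem 2

[Step 1.] Let $E$ be a minimum cut and $P^*=\operatorname{Per}(E)$. Let $\Phi_t$ be the flow of a smooth vector field that equals the outward normal on $\partial S$. For small $t>0$, the set $\Phi_t(E)$ contains a neighborhood of $S_1$ and misses a neighborhood of $S_0$. Moreover, $\operatorname{Per}(\Phi_t(E))\to P^*$ as $t\to0$.

Given $\omega>0$, mollifying $2\mathbf 1_{\Phi_t(E)}-1$ therefore yields a smooth $\phi$ with $\phi=y$ on $S$ and $\int\rho|\nabla\phi|\le2P^*+\omega$. Hölder's inequality and the minimality of $z_q$ give
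$$\int\rho|\nabla z_q|\le\Big(\int\rho|\nabla z_q|^q\Big)^{1/q}\le\Big(\int\rho|\nabla\phi|^q\Big)^{1/q}.$$
Letting $q\downarrow1$ and then $\omega\to0$, we obtain
$$\limsup_{q\downarrow1}\int\rho|\nabla z_q|\le2P^* .$$

[Step 2.] By compactness in $BV$, every sequence $q\downarrow1$ has a subsequence along which $z_q$ converges in $L^1$ to some $z$. We have $|z|\le1$ and $z=y$ on $S$. Lower semicontinuity and the coarea formula give
$$\int_{-1}^1\operatorname{Per}(\{z>t\})\,dt=\int\rho\,d|\nabla z|\le2P^* .$$
For almost every $t\in(-1,1)$, the set $\{z>t\}$ is a cut, so its perimeter is at least $P^*$. Hence almost all of these sets are minimum cuts. It follows that $z=1$ almost everywhere on $E_-$, and $z=-1$ almost everywhere outside $E_+$. Since the sequence was arbitrary,
$$\int_{E_-\cap\{z_q\le1/2\}}\rho+\int_{\{z_q\ge-1/2\}\setminus E_+}\rho\longrightarrow0\qquad\text{as }q\downarrow1 .$$

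[Step 3.] Choose $\beta_0$ so that this sum is at most $\tau'$ whenever $1<q\le3/2-\beta_0$. For $\beta\in[\beta_0,1/2)$, apply Theorem 1 with $\tau<Z^{-1}(1/2)-1/2$. With probability tending to one,
$$\{z_q>1/2\}\subset\hat E_k\subset\{z_q\ge-1/2\}\qquad\text{whenever }T_0\le k\gamma\le T.$$
This proves the theorem. ∎

### 6.5 Proof of Proposition 3

Fix $x$ with $\nabla p(x)\ne0$ and $J(x)\ne0$. By (8), the selected sign equals $\operatorname{sign}J(x)$ for all small $\epsilon$. Multiplying (10) by $\epsilon$ gives
$$\epsilon^{-1}\big(p(x+r)-p(x)\big)\varphi(x+r)\longrightarrow\operatorname{sign}(J)\,|\nabla p|\,\varphi .$$
Where $\nabla p=0$, the left side is $O(\epsilon)$. It is bounded uniformly in $x$ and $\epsilon$, so dominated convergence completes the proof. ∎
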